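\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ba}{\bar{\mathbf{a}}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\indc}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\arsinh}{\operatorname{arsinh}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{pf}[1]{\par\medskip\noindent\textbf{\emph{Proof of #1.}}\ }{\hfill$\blacksquare$\par\medskip}

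\title{When Does Linear DQN Stay Bounded?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convergence theorem for a reinforcement learning method is most useful when it covers the method as implemented and has hypotheses that can be checked in advance. Gopalan and Thoppe showed that linear DQN approaches an invariant set of a differential inclusion, provided that its data come from stationary distributions and its iterates stay bounded. We remove the first proviso and determine exactly when the second holds on every MDP. We allow a single $\epsilon$-greedy trajectory, a first-in-first-out replay buffer, and a periodically copied target network. With $m$ actions and discount factor $\gamma$, the iterates are almost surely bounded for all finite irreducible MDPs and all features if and only if $\gamma^2\le 1-\epsilon+\epsilon/m$. In this range, they almost surely approach an internally chain transitive set and, for small stepsizes, obey finite-time moment bounds. Outside it, a single feature suffices for almost sure divergence. We also find the threshold for all $\epsilon'$-greedy bootstrapping rules, and give a five-state MDP on which the iterates almost surely approach a periodic orbit.
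\end{abstract}

\section{Introduction}
The Deep Q-Network (DQN) \cite{mnih} combines Q-learning with function approximation, $\epsilon$-greedy exploration, experience replay, and a target network. Even its linear version is hard to analyze, because the policy that collects the data jumps as the parameter moves. Gopalan and Thoppe \cite{gt} addressed this difficulty with a Differential Inclusion (DI). Their main theorem says that, almost surely (a.s.) on the event that the iterates are bounded, linear DQN approaches an internally chain transitive invariant set of that DI. It concerns an idealized algorithm, which draws each transition afresh from the stationary law of a recent policy.

This leaves three questions. (1) Does the DI still govern the algorithm when the data come from an actual trajectory and an actual buffer? (2) When does the boundedness event have probability one? (3) Must the limit set be a single point?

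The best available answer to the second question is due to Meyn \cite{meyn}. He proved a.s.\ boundedness of linear Q-learning when the greedy action is replaced by a smooth ``tamed Gibbs'' choice and
\begin{equation}\label{e:meyn}
\epsilon<\frac{(1-\gamma)^2}{(1-\gamma)^2+\gamma^2}.
\end{equation}
We show that the smoothing is unnecessary and that, with $m$ actions, the exact condition is
\begin{equation}\label{e:Qthr}
\epsilon\le \frac{m}{m-1}\,(1-\gamma^2).
\end{equation}
At $\gamma=0.99$, condition \eqref{e:meyn} allows $\epsilon$ up to about $0.0001$. By \eqref{e:Qthr}, $\epsilon=0.01$ is always stable at this discount factor, whereas $\epsilon=0.1$ can diverge for every $m\geq 2$.

\medskip\noindent\textbf{Key contributions}:
\begin{enumerate}
\item \emph{A framework for discontinuous Markovian sampling.} The usual treatment of Markov noise needs a solution of the Poisson equation that is regular in the parameter. Under $\epsilon$-greedy exploration it can jump. We show that a strict Poisson \emph{inequality} still has a Lipschitz solution, and that this is enough (Lemma~\ref{l:corr} and Proposition~\ref{p:drift}).
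\item \emph{Limit sets and the exact stability region.} Theorem~\ref{t:main} answers the first two questions, for trajectory data as well as for the idealized data of \cite{gt}. Theorem~\ref{t:mom} adds finite-time bounds that include constant stepsizes. The threshold carries over to tamed Gibbs policies, and the description of bounded runs carries over to smooth neural networks (Corollary~\ref{c:ext}).
\item \emph{Two obstructions to stronger conclusions.} The limit set can be a periodic orbit with probability one, so the third answer is negative. Also, on a trajectory, the iterates can converge to a point where the Filippov convexification of the mean field does not contain zero (Section~\ref{s:ex}).
\end{enumerate}

\noindent\textbf{Related work}: Besides \cite{gt}, the closest work is \cite{meyn}. It also studies the $\epsilon$-greedy mean flow and proves that the projected Bellman equation is solvable for small $\epsilon$. It permits unichain models and non-uniform exploration, whereas we keep the irreducible, uniform setting of \cite{gt}. Liu, Xie, and Zhang \cite{liu,liu2} obtain rates of convergence to a bounded set, again for tamed Gibbs policies with small $\epsilon$. Mehta and Meyn \cite{mehta} extend the stability theory, and they and Lim and Lee \cite{lim} give examples with several projected Bellman solutions or none. For linear SARSA, Gordon \cite{gordon} proves boundedness when the policy is frozen during each episode. We know of no earlier stability theorem for general features in which the exact $\epsilon$-greedy policy changes at every step of a trajectory, nor of a matching converse.

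Stochastic approximation with controlled Markov noise leads to DIs defined through stationary occupation measures; see Borkar \cite{borkar} and Yaji and Bhatnagar \cite{yaji}. The first part of Theorem~\ref{t:main} is in that spirit, though those works assume continuous kernels and bounded iterates.

Our proofs also use several known ideas: Poisson correctors \cite{bmp}, the dynamics at infinity \cite{bm}, and exponential bounds from negative drift \cite{hajek}. Lemma~\ref{l:diss} refines the Cauchy--Schwarz argument of Tsitsiklis and Van Roy \cite{tvr}. Related second-moment conditions for a fixed behavior policy appear in \cite{melo,chen}. Our divergent MDP iterates the familiar ``$\theta\to2\theta$'' example \cite[Sec.~11.2]{sb}, and our periodic vector field is of the type studied by Glass and Pasternack \cite{glass}.

\section{Preliminaries}
We first specify the algorithms and then recall what we need about DIs.

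\subsection{Linear Q-learning and SARSA along a Trajectory}
Consider an MDP with finite state space $\cS$, action space $\cA$ of size $m\ge2$, kernel $P$, reward $r(s,a,s')$, and discount factor $\gamma\in[0,1)$. The feature matrix $\Phi$ has rows $\phi(s,a)^T$ with $\phi(s,a)\in\bR^d$. Fix $\epsilon\in[0,1)$ and $\epsilon'\in[0,1]$, and put
\begin{gather*}
\pi^\epsilon(a|b)=(1-\epsilon)\indc[a=b]+\epsilon/m,\qquad Q_\theta(s,a)=\phi(s,a)^T\theta,\\
V_\theta(s)=(1-\epsilon')\max_aQ_\theta(s,a)+\frac{\epsilon'}{m}\sum_aQ_\theta(s,a).
\end{gather*}
Let $\supp(\theta)$ be the set of policies $\ba:\cS\to\cA$ such that $\ba(s)$ maximizes $Q_\theta(s,\cdot)$ for every $s$. Throughout, we assume the following.
\begin{itemize}
\item[$\cB_1$.] For every $\ba:\cS\to\cA$, the state chain under $a\sim\pi^\epsilon(\cdot|\ba(s))$ is irreducible.
\end{itemize}
Let $\lambda_{\ba}$ be the stationary law of a transition $z=(s,a,s')$ of this chain, and $\bE_{\ba}$ the expectation under it. A measure written in place of the argument $z$ of a function denotes the average of that function.

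The initial data are arbitrary and deterministic. Let $\cF_n$ be the history at the start of iteration $n$. It determines the parameter $\theta_n$, the target parameter $\theta^-_n$, the state $s_n$, and a policy $\ba_n\in\supp(\theta_n)$. Any tie-breaking rule is allowed. An iteration has three stages.

\emph{Collection.} A probability measure $\nu_n$ on transitions enters the buffer, under one of two schemes.
\begin{itemize}
\item[(T)] \emph{Trajectory.} Draw $a_n\sim\pi^\epsilon(\cdot|\ba_n(s_n))$ and $s_{n+1}\sim P(\cdot|s_n,a_n)$. Let $\nu_n$ be the point mass at $(s_n,a_n,s_{n+1})$.
\item[(I)] \emph{Idealized}, as in \cite{gt}. Let $\nu_n=\lambda_{\ba_n}$.
\end{itemize}
The initial entries $\nu_{-\ell},\dots,\nu_{-1}$ are arbitrary. Write $\cG_n=\cF_n\vee\sigma(\nu_n)$.

\emph{Replay.} Fix a distribution $(\mu_0,\dots,\mu_\ell)$. Draw a mini-batch of fixed size in which, given $\cG_n$, each member has law
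\[
(s,a,s')\sim\sum_{i=0}^{\ell}\mu_i\nu_{n-i},\qquad a'\sim\pi^{\epsilon'}(\cdot|b'),
\]
where $b'$ maximizes $Q_{\theta_n^-}(s',\cdot)$. The members may be dependent. Set
\begin{equation}\label{e:upd}
\theta_{n+1}=\theta_n+\alpha_nU_n,\qquad U_n=\text{batch mean of }\ \phi(s,a)\big[r(s,a,s')+\gamma Q_{\theta_n^-}(s',a')-Q_{\theta_n}(s,a)\big].
\end{equation}

\emph{Target update.} For $\cF_{n+1}$-measurable $\tau_n\in[0,1]$ and $\theta'_n\in\{\theta_n,\theta_{n+1}\}$, set
\[
\theta^-_{n+1}=(1-\tau_n)\theta_n^-+\tau_n\theta_n'.
\]

As in \cite{gt}, $\epsilon'=0$ is Q-learning and $\epsilon'=\epsilon$ is SARSA(0). Plain online Q-learning is (T) with $\epsilon'=0$, $\ell=0$, and $\theta_n^-=\theta_n$.

The stepsizes are always deterministic, positive, and non-increasing. With $t_n=\sum_{k<n}\alpha_k$, the remaining assumptions are invoked as needed.
\begin{itemize}
\item[$\cB_2$.] $t_n\to\infty$ and $\alpha_n\log n\to0$.
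\item[$\cB_3$.] The columns of $\Phi$ are linearly independent.
\item[$\cB_4$.] A.s., for every $T>0$, $\sum_{k:\,t_n\le t_k<t_n+T}\tau_k\to\infty$ as $n\to\infty$.
\end{itemize}

\begin{remark}
These assumptions cover the setting of \cite{gt}, whose proof also uses monotone stepsizes. Indeed, a non-increasing square-summable sequence is $O(n^{-1/2})$. There, $\tau_n=\bar\tau_n\zeta_{n+1}$, with $\zeta_n$ IID Bernoulli of mean $\Delta>0$, $\sum\bar\tau_n^2<\infty$, and $\alpha_n/\bar\tau_n\to0$. Since $\sum\bar\tau_n(\zeta_{n+1}-\Delta)$ converges a.s., $\cB_4$ holds. Under $\cB_2$, it also holds for periodic copying and for constant $\tau_n>0$.
\end{remark}

\subsection{Background on Differential Inclusions}
A solution of $\dot y\in h(y)$ is a locally absolutely continuous curve satisfying this relation almost everywhere (a.e.). A set $\Gamma$ is \emph{invariant} if each of its points lies on a solution $\bR\to\Gamma$. A nonempty compact set $\Gamma$ is \emph{internally chain transitive} if, for all $\delta,T>0$, one can pass from any point of $\Gamma$ to any other along one or more solution pieces in $\Gamma$. Here each piece must last at least $T$, and jumps of size at most $\delta$ are allowed before, between, and after the pieces.

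\begin{theorem}[{\cite[Lemma 3.5, Theorems 4.1 and 4.3]{bhs}}]\label{t:bhs}
Let $h$ have nonempty compact convex values, a closed graph, and at most linear growth. Let $\bar\theta:[0,\infty)\to\bR^d$ be bounded and uniformly continuous. Suppose that every locally uniform limit of $\bar\theta(T_i+\cdot)$ with $T_i\to\infty$ solves $\dot y\in h(y)$. Then the limit set of $\bar\theta$ is invariant and internally chain transitive.
\end{theorem}

\section{Key contributions: A drift framework \& its application to linear Q-learning/SARSA}
We outline the method and then apply it. The proofs are in Section~\ref{s:pf}.

\subsection{The Analysis Framework}
\begin{enumerate}
\item \emph{Compute the stationary drifts.} Collect the mean updates of all greedy policies into a DI, and determine when they point inward far from the origin.
\item \emph{Build a Lipschitz corrector.} Compactify $\bR^d$, and turn a strict bound on the stationary drifts of a test function into a one-step bound at every state.
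\item \emph{Transfer the bound to the iterates.} Three choices of test function then yield the limit sets, stability, and divergence.
\end{enumerate}

\subsection{Application to $\epsilon$-greedy Linear Q-learning/SARSA}
\subsubsection{Analysis Step 1 (stationary drifts)}
Let $H(\theta,z)=\phi(s,a)[r(z)+\gamma V_\theta(s')-Q_\theta(s,a)]$. The \emph{limiting DI} is
\begin{equation}\label{e:DI}
\dot\theta\in h(\theta):=\co\{H(\theta,\lambda_{\ba}):\ba\in\supp(\theta)\}.
\end{equation}
This is the explicit form of the DI in \cite{gt}, where $H(\theta,\lambda_{\ba})$ is written $b_{\ba}-A_{\ba}\theta$. The function $H$ is Lipschitz in $\theta$, and $\supp(\theta')\subseteq\supp(\theta)$ for $\theta'$ near $\theta$. Hence $h$ meets the conditions of Theorem~\ref{t:bhs}.

For $\epsilon>0$, the mismatch between bootstrapping and exploration is measured by
\begin{equation}\label{e:chi}
\chi:=\sum_a\frac{\pi^{\epsilon'}(a|b)^2}{\pi^\epsilon(a|b)}=1+\frac{(m-1)(\epsilon-\epsilon')^2}{\epsilon\,(m-(m-1)\epsilon)}.
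\end{equation}

\begin{lemma}\label{l:diss}
Let $\epsilon>0$ and $\ba\in\supp(\theta)$. Then $\bE_{\ba}[Q_\theta(s,a)V_\theta(s')]\le\sqrt\chi\;\bE_{\ba}[Q_\theta(s,a)^2]$. If also $\gamma^2\chi\le1$ and $\Phi\theta\ne0$, then
\[
\bE_{\ba}\big[Q_\theta(s,a)\big(\gamma V_\theta(s')-Q_\theta(s,a)\big)\big]<0.
\]
\end{lemma}

\subsubsection{Analysis Step 2 (the corrector)}
Let $N(\theta)=(1+\|\theta\|^2)^{1/2}$. The map $x(\theta)=(\theta,1)/N(\theta)$ sends $\bR^d$ into the compact hemisphere
\[
\cX=\{(u,\rho)\in\bR^d\times[0,1]:\|u\|^2+\rho^2=1\},
\]
whose equator $\{\rho=0\}$ represents infinity. It satisfies
\begin{equation}\label{e:xlip}
\|x(\theta')-x(\theta)\|\le2\|\theta'-\theta\|/N(\theta).
\end{equation}
Call $L\in C^1(\bR^d)$ a \emph{test function} if $N(\theta)\nabla L(\theta)=\psi(x(\theta))$ for some Lipschitz $\psi:\cX\to\bR^d$. For $x=(u,\rho)$, define
\[
F(x,z)=\psi(x)^T\phi(s,a)\big[\rho\, r(z)+\gamma V_u(s')-Q_u(s,a)\big].
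\]
This function is bounded and Lipschitz in $x$. By homogeneity, at $x=x(\theta)$ we have $F(x,z)=\nabla L(\theta)^TH(\theta,z)$ and $\supp(u)=\supp(\theta)$.

\begin{lemma}\label{l:corr}
Let $L$ be a test function, $K\subseteq\cX$ compact, and $\beta\in\bR$. Suppose that
\begin{equation}\label{e:hyp}
F(x,\lambda_{\ba})<\beta\qquad\text{for all }x=(u,\rho)\in K\text{ and }\ba\in\supp(u).
\end{equation}
Then there are $\eta>0$, a neighborhood $O$ of $K$ in $\cX$, and $G:\cX\times\cS\to\bR$, Lipschitz in $x$, such that $\widetilde F(x,z):=F(x,z)+G(x,s')-G(x,s)$ satisfies
\begin{equation}\label{e:corr}
\sum_{a,s'}\pi^\epsilon(a|b)P(s'|s,a)\,\widetilde F\big(x,(s,a,s')\big)\le\beta-\eta
\end{equation}
whenever $x=(u,\rho)\in O$, $s\in\cS$, and $Q_u(s,b)\ge\max_aQ_u(s,a)-\eta$.
\end{lemma}

\subsubsection{Analysis Step 3 (from drifts to iterates)}
Write $N_n=N(\theta_n)$, $x_n=x(\theta_n)$, $D_n=\|\theta_n^--\theta_n\|$, and $e_n=D_n/N_n$. Neither of the next two results assumes bounded iterates.

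\begin{lemma}\label{l:target}
Under $\cB_2$ and $\cB_4$, $e_n\to0$ a.s.
\end{lemma}

\begin{proposition}[Drift transfer]\label{p:drift}
In the setting of Lemma~\ref{l:corr}, there are constants $c,C>0$ and random variables $W_j\ge0$ with
\begin{equation}\label{e:tail}
\bP(W_j>w)\le Ce^{-cw/\alpha_j},\qquad w\ge0,
\end{equation}
for which the following holds. If $n\geq j$, and $\alpha_k\le c$, $e_k\le c$, and $x_k\in O$ for all $j\le k<n$, then
\begin{equation}\label{e:drift}
L(\theta_n)-L(\theta_j)\le\beta(t_n-t_j)+W_j.
\end{equation}
The constants do not depend on the stepsizes, the target updates, or the initial data. Under $\cB_2$, $W_j\to0$ a.s.
\end{proposition}

\begin{theorem}[Main Result]\label{t:main}
Suppose $\cB_1$, $\cB_2$, and $\cB_4$ hold, and consider either scheme (T) or scheme (I).
\begin{enumerate}
\item \emph{Limit sets.} A.s.\ on $\{\sup_n\|\theta_n\|<\infty\}$, the limit set of $(\theta_n)$ is a compact, connected, invariant, internally chain transitive set of \eqref{e:DI}.
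\item \emph{Stability.} If $\cB_3$ holds, $\epsilon>0$, and $\gamma^2\chi\le1$, then $\limsup_n\|\theta_n\|\le B$ a.s. The constant $B$ depends only on the MDP, $\Phi$, $\epsilon$, and $\epsilon'$. In particular, the conclusion of Part 1 holds with probability one.
\item \emph{Sharpness.} For every $(m,\gamma,\epsilon,\epsilon')$ with $\epsilon>0$ and $\gamma^2\chi>1$, there are an MDP and a single feature for which $\theta_n\to+\infty$ a.s.\ from every initial condition, exponentially fast in $t_n$. They satisfy $\cB_1$, with aperiodic chains, and $\cB_3$.
\end{enumerate}
\end{theorem}

\begin{remark}
For Q-learning, $1/\chi=1-\epsilon+\epsilon/m$, so $\gamma^2\chi\le1$ is \eqref{e:Qthr}. For SARSA, $\chi=1$, so every $\gamma<1$ is covered. Assumption $\cB_3$ only serves to make $B$ independent of $\theta_0$. Without it, the component of $\theta_n$ in $\ker\Phi$ is constant and has no effect on the updates, and Part 2 applies to the orthogonal component.
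\end{remark}

\begin{remark}\label{r:fil}
In \cite{gt}, $h$ is introduced as the Filippov (Krasovskii) convexification of the mean field and then identified with \eqref{e:DI}. That convexification is contained in \eqref{e:DI}, but it can be smaller when several states have ties on the same hyperplane. Proposition~\ref{p:fil} shows that Part 1 is false for the smaller DI under (T). Under (I), Part 2 verifies the boundedness hypothesis of \cite{gt}, whichever of the two DIs is used.
\end{remark}

The same argument gives finite-time bounds. They do not require $\cB_2$, so constant stepsizes are allowed.

\begin{theorem}\label{t:mom}
Suppose $\cB_1$ and $\cB_3$ hold, $\epsilon>0$, $\gamma^2\chi\le1$, and $\theta_n^-=\theta_{p\lfloor n/p\rfloor}$ for some period $p\ge1$. There are $c_*,C_*,\kappa>0$, independent of the stepsizes and initial data, such that for every $q\ge1$ with $q\alpha_0\le c_*$,
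\[
(\bE\|\theta_n\|^q)^{1/q}\le C_*\big(1+\|\theta_0\|e^{-\kappa t_n}\big),\qquad n\ge0.
\]
\end{theorem}

Next, let $\mathcal{T}Q_\theta(s,a)=\sum_{s'}P(s'|s,a)[r(s,a,s')+\gamma V_\theta(s')]$. Let $\Pi_\lambda$ be the $L^2(\lambda)$ projection onto the column space of $\Phi$.

\begin{corollary}\label{c:pbe}
Suppose $\cB_1$ and $\cB_3$ hold, $\epsilon>0$, and $\gamma^2\chi\le1$. Then there are $\theta$ and $\lambda\in\co\{\lambda_{\ba}:\ba\in\supp(\theta)\}$ with $Q_\theta=\Pi_\lambda\mathcal{T}Q_\theta$. If $\gamma^2\chi<1$, every such pair satisfies $\|Q_\theta\|_{L^2(\lambda)}\le\|r\|_\infty/(1-\gamma\sqrt\chi)$.
\end{corollary}

\begin{corollary}\label{c:ext}
The results extend in two directions.
\begin{enumerate}
\item \emph{Tamed Gibbs exploration.} In (T), replace $\ba_n(s_n)$ by an action $b$ drawn with probability proportional to $\exp(I_nQ_{\theta_n}(s_n,b))$, where $I_n\ge I_*/N_n$ is $\cF_n$-measurable. If $I_*$ is large enough, depending on the MDP, $\Phi$, $\epsilon$, and $\epsilon'$, then Theorem~\ref{t:mom}, the bound in Part 2 of Theorem~\ref{t:main}, and the divergence in Part 3 remain valid.
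\item \emph{Smooth networks.} Let $\theta\mapsto Q_\theta(s,a)$ be any $C^2$ functions. Replace $\phi(s,a)$ by the gradient of $Q_\theta(s,a)$ at the current parameter, both in \eqref{e:upd} and in $H$. Then Part 1 of Theorem~\ref{t:main} remains valid.
\end{enumerate}
\end{corollary}

\section{Proofs}\label{s:pf}
Section~\ref{ss:main} deduces the main results from Proposition~\ref{p:drift} and the lemmas. These are proved in Sections~\ref{ss:drift} and \ref{ss:tech}. Since the MDP is finite, there is a constant $C_0>0$ with
\begin{equation}\label{e:step}
\|U_n\|\le C_0(N_n+D_n).
\end{equation}
We always take $c\le\min\{1,1/(4C_0)\}$ in Proposition~\ref{p:drift}. Thus $\alpha_k,e_k\le c$ implies $\|\theta_{k+1}-\theta_k\|\le N_k/2$.

\subsection{Proofs of the Main Results (Theorems~\ref{t:main} and \ref{t:mom}, Corollary~\ref{c:pbe})}\label{ss:main}

\begin{pf}{Theorem~\ref{t:main}, Part 1}
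Consider all triples $(E,g,\beta)$ in which $E$ is a closed ball with rational center and radius, $g\in\mathbb Q^d$, $\beta\in\mathbb Q$, and $g^Tv<\beta$ for all $\theta\in E$ and $v\in h(\theta)$. For each triple, choose a smooth compactly supported $L$ equal to $g^T\theta$ near $E$. This is a test function, since $\psi$ is smooth and vanishes near the equator. It satisfies \eqref{e:hyp} with $K=x(E)$.

There are countably many triples. Hence, outside one null set, $e_n\to0$ and Proposition~\ref{p:drift} holds with $W_j\to0$ for all of them. Fix such a sample path on which $(\theta_n)$ is bounded. Let $\bar\theta$ be the piecewise linear curve with $\bar\theta(t_n)=\theta_n$. It is bounded and, by \eqref{e:step}, Lipschitz. Its limit set is compact and connected, and equals that of $(\theta_n)$ because $\alpha_n\to0$.

Let $y$ be a locally uniform limit of $\bar\theta(T_i+\cdot)$ with $T_i\to\infty$. It is Lipschitz. Suppose that $\dot y(t)$ exists but lies outside $h(y(t))$. By strict separation and upper semicontinuity of $h$, one of our triples has $y(t)$ in the interior of $E$ and $g^T\dot y(t)>\beta$.

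For small $\delta>0$, the set $y([t,t+\delta])$ lies in the interior of $E$. Choose $j_i,n_i$ with $t_{j_i}-T_i\to t$ and $t_{n_i}-T_i\to t+\delta$. For large $i$, we have $\theta_k\in E$ for $j_i\le k\le n_i$, so \eqref{e:drift} applies. Letting $i\to\infty$ gives
\[
g^T\big(y(t+\delta)-y(t)\big)\le\beta\delta.
\]
Letting $\delta\downarrow0$ gives a contradiction. Thus $y$ solves \eqref{e:DI}, and Theorem~\ref{t:bhs} completes the proof.
\end{pf}

\begin{pf}{Theorem~\ref{t:main}, Part 2}
Take $L=\log N$, so that $\psi(u,\rho)=u$, and let $K$ be the equator. For $\|u\|=1$ and $\ba\in\supp(u)$, Lemma~\ref{l:diss} and $\cB_3$ give $F((u,0),\lambda_{\ba})<0$. For each of the finitely many $\ba$, these $u$ form a compact set. Hence \eqref{e:hyp} holds with $\beta=-\kappa$ for some $\kappa>0$.

The neighborhood $O$ from Lemma~\ref{l:corr} contains $\{\rho\le1/B_0\}$ for some $B_0>1$. This $B_0$ depends only on the MDP, $\Phi$, $\epsilon$, and $\epsilon'$.

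Suppose $\alpha_k,e_k\le c$ for all $k\ge j_0$. Given $n\ge j_0$, let $j$ be the smallest index in $[j_0,n]$ such that $N_k\ge B_0$ for all $j\le k<n$. Then \eqref{e:drift} applies from $j$ to $n$. If $j>j_0$, then $N_{j-1}<B_0$, and so $N_j\le2B_0$. Therefore
\begin{equation}\label{e:path}
N_n\le\max\Big\{N_{j_0}e^{-\kappa(t_n-t_{j_0})+W_{j_0}},\ \max_{j_0<j\le n}2B_0\,e^{-\kappa(t_n-t_j)+W_j}\Big\}.
\end{equation}
By Lemma~\ref{l:target}, a.s.\ every sufficiently large $j_0$ is admissible, and then $\limsup_nN_n\le2B_0\exp(\sup_{j>j_0}W_j)$. Letting $j_0\to\infty$ proves the claim with $B=2B_0$.
\end{pf}

\begin{pf}{Theorem~\ref{t:main}, Part 3}
We build an MDP for which the first inequality of Lemma~\ref{l:diss} is nearly tight. Let $\cA=\{1,\dots,m\}$. Since $\chi>1$, we have $\epsilon\ne\epsilon'$. Put
\[
\sigma=\operatorname{sign}(\epsilon-\epsilon'),\qquad \omega(a)=\pi^{\epsilon'}(a|1)/\pi^\epsilon(a|1).
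\]
Then $\sigma\omega$ has its unique maximum at $a=1$, and
\begin{equation}\label{e:omega}
\sum_a\pi^\epsilon(a|1)\omega(a)^2=\sum_a\pi^{\epsilon'}(a|1)\omega(a)=\chi.
\end{equation}
Choose an integer $J\geq2$ with $(J-1)\gamma\sqrt\chi>J$.

The states are the words $w$ over $\cA$ of length $|w|\le J-1$, together with a state $\dagger$. Action $a$ leads from $w$ to $wa$ if $|w|<J-1$, and to $\dagger$ otherwise. From $\dagger$, the next state is $\dagger$ or the empty word, each with probability $1/2$. Since $\epsilon>0$, all the chains in $\cB_1$ are irreducible and aperiodic. An excursion from the empty word visits each word length once and has mean duration $J+2$. Define
\[
A(w)=\chi^{-|w|/2}\prod_{i=1}^{|w|}\omega(w_i),\qquad\phi(w,a)=\sigma A(w)\omega(a),\qquad\phi(\dagger,a)=0,
\]
and $r(s,a,s')=\phi(s,a)$. The feature is nonzero, so $\cB_3$ holds. We claim that
\begin{equation}\label{e:pos}
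\bE_{\ba}\big[\phi(s,a)\big(\gamma V_u(s')-Q_u(s,a)\big)\big]>0\qquad\text{for }u\ne0,\ \ba\in\supp(u).
\end{equation}

\emph{Case $u>0$.} If $A(w)>0$, then $\ba(w)=1$. If $A(w)=0$, then all features at $w$ and its descendants vanish. In both situations, \eqref{e:omega} gives $V_u(w)=u\sigma\chi A(w)$. Averaging over $a\sim\pi^\epsilon(\cdot|\ba(w))$ gives
\[
\bE[\phi(w,a)^2]=\chi A(w)^2,\qquad\bE[A(wa)^2]=A(w)^2,\qquad\bE[\phi(w,a)V_u(wa)]=u\chi^{3/2}A(w)^2,
\]
the last two for $|w|<J-1$. Thus $A(w)^2$ has mean $1$ at each word length of an excursion. By the renewal-reward formula, the left side of \eqref{e:pos} equals
\[
\frac{u\chi}{J+2}\big[(J-1)\gamma\sqrt\chi-J\big]>0.
\]

\emph{Case $u<0$.} Let $V_u^\circ$ be $V_u$ with $\epsilon'$ replaced by $\epsilon$. We have $\sigma Q_u\le0$ everywhere, while
\[
\sigma(V_u-V_u^\circ)(s)=|\epsilon-\epsilon'|\Big(\max_aQ_u(s,a)-\frac1m\sum_aQ_u(s,a)\Big)\ge0.
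\]
Hence $Q_u(s,a)V_u(s')\le Q_u(s,a)V^\circ_u(s')$. Lemma~\ref{l:diss} with $\epsilon'=\epsilon$ now yields $\bE_{\ba}[Q_u(s,a)(\gamma V_u(s')-Q_u(s,a))]<0$. Dividing by $u$ proves \eqref{e:pos}.

Finally, take $L(\theta)=-\arsinh\theta$, so that $\psi\equiv-1$. Then $-F((u,\rho),\lambda_{\ba})$ is $\rho\,\bE_{\ba}[\phi^2]$ plus the left side of \eqref{e:pos}. It is positive for all $(u,\rho)\in\cX$ and $\ba\in\supp(u)$, because $u=0$ forces $\rho=1$. By compactness, \eqref{e:hyp} holds with $K=\cX$ and some $\beta=-\kappa<0$. Lemma~\ref{l:target} and Proposition~\ref{p:drift} give, a.s.\ for some $j$ and all $n\ge j$,
\[
\arsinh\theta_n\ge\arsinh\theta_j+\kappa(t_n-t_j)-W_j.
\]
So $\theta_n\ge e^{\kappa t_n/2}$ for all large $n$.
\end{pf}

\begin{pf}{Theorem~\ref{t:mom}}
Use the constants from the proof of Part 2. We have $e_n=0$ at multiples of $p$. For small $c_*$, inequality \eqref{e:erec} below gives $e_n\le C_1p\alpha_0\le c$ for all $n$. Thus \eqref{e:path} holds with $j_0=0$, and
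\[
N_n^q\le(N_0e^{-\kappa t_n})^qe^{qW_0}+(2eB_0)^q+(2B_0)^q\sum_{j=1}^ne^{-\kappa(t_n-t_j)}e^{qW_j}\indc[W_j>1].
\]
Take $c_*\le c/2$, so that $c/\alpha_j\ge2q$. Integrating \eqref{e:tail} gives
\[
\bE\big[e^{qW_j}\indc[W_j>w]\big]\le2Ce^{-cw/(2\alpha_j)},\qquad w\geq0.
\]
With $w=0$, we get $\bE e^{qW_0}\le1+2C$. With $w=1$, the right side is at most $4C\alpha_j/c$. Moreover,
\[
\sum_{j=1}^n\alpha_je^{-\kappa(t_n-t_j)}\le\int_{-\infty}^{t_{n+1}}e^{-\kappa(t_n-t)}\,dt\le e^\kappa/\kappa.
\]
Taking expectations and $q$-th roots, and using $N_0\le1+\|\theta_0\|$, proves the bound.
\end{pf}

\begin{pf}{Corollary~\ref{c:pbe}}
The proof of Part 2 and homogeneity give $\theta^Tv\le C'\|\theta\|-\kappa\|\theta\|^2$ for $v\in h(\theta)$ and a constant $C'$. Choose $R$ so that this is negative when $\|\theta\|=R$. Let $E$ be the closed ball of radius $R$ about $0$, and $E'$ a closed ball containing $h(E)$. By Kakutani's theorem, the map
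\[
(\theta,v)\mapsto\big(\arg\max\nolimits_{\theta'\in E}v^T\theta'\big)\times h(\theta)
\]
has a fixed point in $E\times E'$. If $v\ne0$ there, then $\theta=Rv/\|v\|$ and $\theta^Tv>0$, which is impossible. Hence $H(\theta,\lambda)=0$ for some $\lambda$ in the stated convex hull. These are the normal equations for $Q_\theta=\Pi_\lambda\mathcal{T}Q_\theta$.

The first inequality of Lemma~\ref{l:diss} is linear in $\lambda_{\ba}$, so it holds for $\lambda$ too. Therefore
\[
0=\theta^TH(\theta,\lambda)\le\|r\|_\infty\|Q_\theta\|_{L^2(\lambda)}-(1-\gamma\sqrt\chi)\|Q_\theta\|^2_{L^2(\lambda)},
\]
which gives the bound.
\end{pf}

\subsection{Proof of the Drift Transfer (Proposition~\ref{p:drift})}\label{ss:drift}

\begin{pf}{Proposition~\ref{p:drift}}
Below, $\mathcal O(\cdot)$ hides deterministic constants that depend only on the data of Lemma~\ref{l:corr} and on $\ell$. For all $k$, define
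\begin{align*}
\xi'_k&=\indc[e_k\le1]\,\nabla L(\theta_k)^T\big(U_k-\bE[U_k|\cG_k]\big),\\
\xi''_k&=\widetilde F(x_k,\nu_k)-\bE[\widetilde F(x_k,\nu_k)|\cF_k],
\end{align*}
and $\xi_k=\xi_k'+\xi_k''$. Then $\xi_k$ is $\cF_{k+1}$-measurable and $\bE[\xi_k|\cF_k]=0$. By \eqref{e:step} and $\|\nabla L(\theta_k)\|=\mathcal O(1/N_k)$, there is a constant $C_2>0$ with $|\xi_k|\le C_2$.

The case $n=j$ is trivial. Suppose $n>j$, and $\alpha_k,e_k\le c$ and $x_k\in O$ for $j\le k<n$. Unmarked sums run over these $k$. By \eqref{e:xlip} and \eqref{e:step}, $\|x_{k+1}-x_k\|=\mathcal O(\alpha_k)$.

\emph{(i) Linearization and target network.} If $\|\theta'-\theta\|\le N(\theta)/2$, then $\nabla L=\psi(x(\cdot))/N$ and \eqref{e:xlip} give
\[
\|\nabla L(\theta')-\nabla L(\theta)\|=\mathcal O\big(\|\theta'-\theta\|/N(\theta)^2\big).
\]
Also, $\bE[U_k|\cG_k]=\sum_{i=0}^\ell\mu_iH(\theta_k,\nu_{k-i})+\mathcal O(D_k)$, because $V_\theta$ is Lipschitz in $\theta$. Hence
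\[
L(\theta_{k+1})-L(\theta_k)=\alpha_k\sum_{i=0}^\ell\mu_iF(x_k,\nu_{k-i})+\alpha_k\xi'_k+\mathcal O\big(\alpha_k(\alpha_k+e_k)\big).
\]

\emph{(ii) Replay.} Fix $i\le\ell$ and compare $\sum\alpha_kF(x_k,\nu_{k-i})$ with $\sum\alpha_kF(x_k,\nu_k)$. We shift the index, as is done for the idealized buffer in \cite{gt}. For $j\le k<n-i$,
\[
\alpha_{k+i}F(x_{k+i},\nu_k)-\alpha_kF(x_k,\nu_k)=\mathcal O(\alpha_k-\alpha_{k+i})+\mathcal O(\alpha_k^2).
\]
The differences $\alpha_k-\alpha_{k+i}$ sum to at most $\ell\alpha_j$. At most $2\ell$ terms remain unpaired, and each is $\mathcal O(\alpha_j)$. So the two sums differ by $\mathcal O(\alpha_j+\sum\alpha_k^2)$.

\emph{(iii) Corrector.} Under (I), the states $s$ and $s'$ have the same law under $\nu_k$, so $F(x_k,\nu_k)=\widetilde F(x_k,\nu_k)$. Under (T), summation by parts gives
\begin{align*}
\sum\alpha_k(F-\widetilde F)(x_k,\nu_k)={}&\alpha_jG(x_j,s_j)-\alpha_{n-1}G(x_{n-1},s_n)\\
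&+\sum_{k=j+1}^{n-1}\big[\alpha_kG(x_k,s_k)-\alpha_{k-1}G(x_{k-1},s_k)\big].
\end{align*}
This is $\mathcal O(\alpha_j+\sum\alpha_k^2)$, since $G$ is bounded and Lipschitz. In both schemes,
\begin{equation}\label{e:one}
\bE[\widetilde F(x_k,\nu_k)|\cF_k]\le\beta-\eta\qquad\text{on }\{x_k\in O\}.
\end{equation}
Under (T), this is \eqref{e:corr} with $s=s_k$ and $b=\ba_k(s_k)$. Under (I), it is the stationary average of \eqref{e:corr} over $s$, with $b=\ba_k(s)$.

\emph{(iv) Noise.} Combining (i)--(iii) gives, for a constant $C_3$,
\[
L(\theta_n)-L(\theta_j)\le(\beta-\eta)(t_n-t_j)+\sum\alpha_k\xi_k+C_3\alpha_j+C_3\sum\alpha_k(\alpha_k+e_k).
\]
If $2C_3c\le\eta/2$, then \eqref{e:drift} follows with
\[
W_j=C_3\alpha_j+\sup_{n\ge j}S_{j,n},\qquad S_{j,n}=\sum_{k=j}^{n-1}\alpha_k(\xi_k-\eta/2).
\]
Put $\zeta=\eta/(C_2^2\alpha_j)$. For $k\ge j$, Hoeffding's lemma gives
\[
\bE[e^{\zeta\alpha_k\xi_k}|\cF_k]\le e^{\zeta^2\alpha_k^2C_2^2/2}\le e^{\zeta\alpha_k\eta/2}.
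\]
Thus $(e^{\zeta S_{j,n}})_{n\geq j}$ is a positive supermartingale starting at $1$, and $\bP(\sup_nS_{j,n}>w)\le e^{-\zeta w}$. This proves \eqref{e:tail} with $C=e^{\eta C_3/C_2^2}$, once $c\le\eta/C_2^2$. Under $\cB_2$, the right side of \eqref{e:tail} is summable in $j$ for each $w>0$. The Borel--Cantelli lemma then gives $W_j\to0$ a.s.
\end{pf}

\subsection{Proofs of the Technical Results (Lemmas~\ref{l:diss}--\ref{l:target}) and of Corollary~\ref{c:ext}}\label{ss:tech}

\begin{pf}{Lemma~\ref{l:diss}}
We drop the subscript $\theta$. Since $V(s)=\sum_a\pi^{\epsilon'}(a|\ba(s))Q(s,a)$, the Cauchy--Schwarz inequality and \eqref{e:chi} give
\[
V(s)^2\le\chi\sum_a\pi^\epsilon(a|\ba(s))Q(s,a)^2.
\]
By stationarity, $\bE_{\ba}[V(s')^2]=\bE_{\ba}[V(s)^2]\le\chi\,\bE_{\ba}[Q(s,a)^2]$. Hence
\[
0\le\bE_{\ba}\big[(V(s')-\sqrt\chi\,Q(s,a))^2\big]\le2\sqrt\chi\,\Big(\sqrt\chi\,\bE_{\ba}[Q(s,a)^2]-\bE_{\ba}[Q(s,a)V(s')]\Big).
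\]
This proves the first claim.

Every pair $(s,a)$ has positive stationary mass. So equality in the first claim forces $V(s')=\sqrt\chi\,Q(s,a)$ whenever $P(s'|s,a)>0$. Choose $(s,a)$ to maximize $|Q|$. Since $|V|\le\max|Q|$, equality is impossible when $\chi>1$ and $Q\ne0$. The second claim follows when $\chi>1$ and $\gamma>0$. In the remaining cases $\gamma\sqrt\chi<1$, and the first claim suffices.
\end{pf}

\begin{pf}{Lemma~\ref{l:corr}}
We use the average-reward optimality equation \cite[Sec.~8.4]{put}. Consider a finite MDP with rewards $\hat r$, kernel $\hat P$, and state-dependent action sets, in which every deterministic stationary policy has an irreducible chain. Let $\beta^*$ be the largest stationary mean reward of such a policy. Then there is $g:\cS\to\bR$ with
\[
\max_b\Big\{\hat r(s,b)+\sum_{s'}\hat P(s'|s,b)g(s')\Big\}-g(s)=\beta^*\qquad\text{for all }s.
\]

Fix $x=(u,\rho)\in K$. At state $s$, allow exactly the maximizers $b$ of $Q_u(s,\cdot)$, and set
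\[
\hat P(s'|s,b)=\sum_a\pi^\epsilon(a|b)P(s'|s,a),\qquad\hat r(s,b)=\sum_{a,s'}\pi^\epsilon(a|b)P(s'|s,a)F\big(x,(s,a,s')\big).
\]
The deterministic policies of this MDP are the members of $\supp(u)$. Their chains are irreducible by $\cB_1$, and $\beta^*<\beta$ by \eqref{e:hyp}. Let $g_x$ be the resulting function.

By continuity and finiteness, there are $\eta_x,\delta_x>0$ such that two facts hold at each $x'=(u',\rho')\in\cX$ within distance $\delta_x$ of $x$. First, any action within $\eta_x$ of maximizing $Q_{u'}(s,\cdot)$ is an exact maximizer of $Q_u(s,\cdot)$. Second, for these actions, \eqref{e:corr} holds at $x'$ with $g_x$ in place of $G(x',\cdot)$ and $\eta_x$ in place of $\eta$.

Cover $K$ by finitely many of these open balls, with centers $x^i$. Let $w_i(x)=(\delta_{x^i}-\|x-x^i\|)_+$ and $w=\sum_iw_i$. Choose $\delta>0$ with $w>\delta$ on $K$. Set
\[
O=\{w>\delta\},\qquad\eta=\min_i\eta_{x^i},\qquad G(x,s)=\frac{\sum_iw_i(x)g_{x^i}(s)}{\max\{w(x),\delta\}}.
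\]
Then $G$ is Lipschitz in $x$. For $x\in O$, the function $G(x,\cdot)$ is a convex combination of functions that each satisfy \eqref{e:corr} at $x$. The left side of \eqref{e:corr} is affine in $G(x,\cdot)$, so the combination satisfies it too.
\end{pf}

\begin{pf}{Lemma~\ref{l:target}}
For either choice of $\theta_n'$,
\begin{equation}\label{e:Drec}
D_{n+1}\le(1-\tau_n)D_n+\|\theta_{n+1}-\theta_n\|.
\end{equation}
Also $N_{n+1}\ge N_n-\|\theta_{n+1}-\theta_n\|$. If $e_n\le2$ and $\alpha_n\le1/(6C_0)$, then \eqref{e:step} gives
\begin{equation}\label{e:erec}
e_{n+1}\le\frac{(1-\tau_n)e_n+3C_0\alpha_n}{1-3C_0\alpha_n}\le(1-\tau_n)e_n+C_1\alpha_n,\qquad C_1=18C_0.
\end{equation}
These inequalities use neither $\cB_2$ nor $\cB_4$.

Call $\{k:t_n\le t_k<t_n+T\}$ a $T$-window. Over a late $T$-window, the $\alpha_k$ sum to at most $2T$. By $\cB_4$, the sum of the $\tau_k$ is as large as we wish.

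First, $e_n\le1$ infinitely often. Otherwise $D_n>N_n\ge1$ for all large $n$, and then \eqref{e:step} and \eqref{e:Drec} give $D_{n+1}\le e^{-\tau_n+2C_0\alpha_n}D_n$. So $D_n$ would at least halve over every late $1$-window, contradicting $D_n>1$.

Now fix $T\le1/(3C_1)$. Starting at a late index with $e_n\le1$, split time into consecutive $T$-windows, each with $\tau$-sum at least $\log(1/(C_1T))$. Suppose a window starts with $e_n\le1$. By \eqref{e:erec}, within the window $e_k\le e_n+2C_1T\le2$. At the start of the next window, the value is at most $C_1T+2C_1T\le1$. By induction, $\limsup_ne_n\le5C_1T$. Let $T\downarrow0$.
\end{pf}

\begin{pf}{Corollary~\ref{c:ext}}
For the first claim, note that the behavior policy enters the proof of Proposition~\ref{p:drift} only through \eqref{e:one}. Given $\cF_k$, the Gibbs action violates the condition following \eqref{e:corr} at $x_k$ with probability at most $me^{-\eta I_*}$. Since $\widetilde F$ is bounded, \eqref{e:one} holds with $\eta/2$ in place of $\eta$ once $I_*$ is large. Each of the three conclusions uses a single test function, so its proof applies unchanged.

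For the second claim, consider a bounded path. Then $(\theta^-_n)$ and $(U_n)$ are bounded too. So \eqref{e:Drec} and the window argument above give $D_n\to0$. Given a triple $(E,g,\beta)$ from the proof of Part 1, repeat the proofs of Lemma~\ref{l:corr} and Proposition~\ref{p:drift} with these substitutions:
\begin{itemize}
\item $\cX$ is a closed ball with $K=E$ in its interior, and $x=u=\theta$;
\item $L(\theta)=g^T\theta$, $F=g^TH$, and $e_k=D_k$;
\item $\xi_k$ is set to zero unless $\theta_k\in\cX$ and $D_k\le1$.
\end{itemize}
Those proofs need $Q$ and $F$ to be Lipschitz on $\cX$. When $\theta_k\in\cX$ and $D_k\le1$, they also need $U_k=\mathcal O(1)$ and $V_{\theta_k^-}-V_{\theta_k}=\mathcal O(D_k)$. All of this follows from the $C^2$ assumption.

The map $h$ still has a closed graph and is locally bounded. To apply Theorem~\ref{t:bhs}, multiply it by a continuous compactly supported function equal to $1$ on a ball containing the path. The proof of Part 1 now applies.
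\end{pf}

\section{Illustrations}\label{s:ex}
Both examples use scheme (T) with $\ell=0$, $\theta_n^-=\theta_n$, $d=2$, $\cA=\{\pm1\}$, and any $\epsilon\in(0,1)$. Ties are broken in favor of $+1$. Their chains are irreducible and aperiodic, and $\cB_3$ holds. We write $\theta=\theta^{(1)}\be_1+\theta^{(2)}\be_2$.

\subsection{Bounded Iterates that Never Converge}
The policy oscillation explained in \cite{gt} occurs while the parameter converges to a boundary point. In the next example, the parameter itself keeps moving.

The states are $0$ and $(i,\sigma)$, with $i\in\{1,2\}$ and $\sigma=\pm1$. From $0$, the next state is uniform on all five states. Every other state leads to $0$. Features and rewards vanish at $0$. With $v_1=(1,2)$ and $v_2=(-2,1)$, action $a$ at $(i,\sigma)$ has feature $\sigma v_i+a\be_i$ and reward $6\sigma a/(1-\epsilon)$.

\begin{proposition}\label{p:cyc}
Suppose $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. For every $\gamma$, $\epsilon'$, and initial condition, the limit set of $(\theta_n)$ is a.s.\ the whole curve $\{\|\theta\|_1=2\}$.
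\end{proposition}

\begin{pf}{Proposition~\ref{p:cyc}}
Each state with nonzero features leads to one with zero features, so the iterates do not depend on $\gamma$. Part 2 of Theorem~\ref{t:main}, applied with $\gamma=0$, shows that they are a.s.\ bounded and that their limit set $\Gamma$ is invariant.

Let $g(\theta)\in\{\pm1\}^2$ be the sign vector of $\theta$, with zero counted as positive. The greedy action at $(i,\sigma)$ is $g_i$. Since $\sum_i(v_iv_i^T+\be_i\be_i^T)=6I$, the mean update averaged over the four nonzero states is $3Y(\theta)$, where
\[
Y(\theta)=g_1v_1+g_2v_2-\theta,\qquad g(\theta)^TY(\theta)=2-\|\theta\|_1.
\]

We first show that $0\notin\Gamma$. Let $M_n=\|\theta_n\|_1$. The $\sigma$-field $\cH_n$ generated by $s_0,a_0,\dots,s_n,a_n$ determines $\theta_{n+1}$. We have $M_{n+1}\ge M_n+\alpha_ng(\theta_n)^TU_n$ and
\[
\bE[g(\theta_n)^TU_n|\cH_{n-1}]=\tfrac{12}5(2-M_n)\indc[s_{n-1}=0].
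\]
The associated $\alpha_n$-weighted martingale converges a.s., because the iterates are bounded and $\sum\alpha_n^2<\infty$. So, if $M_k\le1$ for $j\le k<n$, then
\[
M_n\ge M_j+\tfrac{12}{5}\sum_{k=j}^{n-1}\alpha_k\indc[s_{k-1}=0]-o(1)
\]
as $j\to\infty$, uniformly in $n$. At least one of any two consecutive states is $0$, so the sum diverges as $n\to\infty$. Hence $M_n>1$ infinitely often. Each late excursion into $[0,1]$ starts at $1-o(1)$, so the same inequality gives $\liminf_nM_n\ge1$.

Next we identify $\Gamma$. Each nonzero state has stationary mass $1/9$, so $h=\{\frac43Y\}$ off the axes. At $(w,0)$ with $w>0$, the states $(2,1)$ and $(2,-1)$ may break their ties differently. There $h$ is the convex hull of
\[
\tfrac43(-1-w,\,3),\qquad\tfrac43(3-w,\,1),\qquad\tfrac43\big(1-w,\ 2\pm(1-\epsilon)w/3\big).
\]
The other half-axes follow by rotation through right angles.

Let $y:\bR\to\Gamma$ be a solution and $M=\|y\|_1$. At a.e.\ time when a coordinate of $y$ vanishes, so does its derivative. Thus $\dot M\le\frac43(3-M)$ a.e., and boundedness in backward time forces $M\le3$. For $w\le3$, all the listed velocities have a positive second coordinate, so $y$ spends zero time on the axes. Therefore $\dot M=\frac43(2-M)$ a.e., which forces $M\equiv2$.

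On this curve, $Y$ has angular velocity bounded below by a positive constant. For instance, $y^{(1)}Y^{(2)}-y^{(2)}Y^{(1)}=3y^{(1)}+y^{(2)}\ge2$ in the first quadrant. So $y$ traverses the whole curve.
\end{pf}

\subsection{Convergence to a Point that the Mean Field Misses}
Let $\gamma=0$. The states are $A,B_{\pm1},C_{\pm1},D$, with the following data for action $a$.
\begin{center}
\begin{tabular}{c|ccc}
state&feature&reward&next state\\\hline
$A$&$a\be_1$&$a$&$B_a$\\
$B_\sigma$&$a\be_1$&$-a$&$C_{\sigma a}$\\
$C_\sigma$&$\be_2$&$\sigma$&$A$ or $D$, with equal probability\\
$D$&$0$&$0$&$A$
\end{tabular}
\end{center}
For any fixed $\theta$, the tie-breaking rule selects the same greedy action at $A$ and $B_{\pm1}$. The stationary mean update is therefore
\[
f(\theta)=\tfrac27\big(-2\theta^{(1)},\ (1-\epsilon)^2-\theta^{(2)}\big).
\]
This field is affine, so it equals its Filippov convexification. All its trajectories converge to $(0,(1-\epsilon)^2)$.

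\begin{proposition}\label{p:fil}
If $\alpha_n=3/(n+4)$, $s_0=A$, and $\theta_0=(-1,0)$, then $\theta_n\to(0,-(1-\epsilon)^2)$ a.s.
\end{proposition}

\begin{pf}{Proposition~\ref{p:fil}}
We claim that $-3/(n+1)<\theta_n^{(1)}<0$ whenever $s_n=A$. This holds at $n=0$. If it holds at a visit $n$, then, whatever the actions,
\begin{align*}
\theta_{n+1}^{(1)}&=(1-\alpha_n)\theta_n^{(1)}+\alpha_n\in(0,\alpha_n),\\
\theta_{n+2}^{(1)}&=(1-\alpha_{n+1})\theta^{(1)}_{n+1}-\alpha_{n+1}\in\big(-3/(n+5),\,0\big).
\end{align*}
The last line uses $(1-\alpha_{n+1})\alpha_n<\alpha_{n+1}$. This coordinate then stays fixed until the next visit to $A$, which occurs by time $n+4$. The claim follows, and so $\theta_n^{(1)}\to0$.

Consequently, the greedy action is always $-1$ at $A$ and $+1$ at $B_{\pm1}$. Given the history at a visit $n$ to $A$, the reward at time $n+2$ has mean $-(1-\epsilon)^2$. The coordinate $\theta^{(2)}$ is a Robbins--Monro average of these bounded rewards, with weights $\alpha_{n+2}$ that are square-summable but not summable. Hence it converges a.s.\ to that mean.
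\end{pf}

The parameter crosses the tie line between consecutive steps, so the agent follows a policy that no fixed parameter selects. The limit is a zero of \eqref{e:DI}, because $\supp(\theta)$ lets each state break its tie separately. This justifies Remark~\ref{r:fil}.

\section{Discussion and Future Directions}
The single number $\gamma^2\chi$ decides whether linear DQN is stable on every MDP. A fixed-length buffer and a target network satisfying $\cB_4$ do not change the answer. Stability still implies neither convergence, by Proposition~\ref{p:cyc}, nor a good policy, by the examples in \cite{gt}.

Several problems remain. The threshold is a worst-case statement, and our divergent MDPs grow as $\gamma^2\chi\downarrow1$, so the threshold for a given number of states is open. We have not treated buffers that retain the entire history, or the form of SARSA that reuses $a'$ as the next executed action. For neural networks, our results describe bounded runs but do not prove boundedness.

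\end{document}
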